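# Optimally sparse expansions of cartoon-like images moving along a path

Claude

*Autonomous unpublished manuscript*

**Abstract** Cartoon-like cylindrical data model a movie in which nothing moves. We ask how much sparsity is lost when the image is translated rigidly along an unknown $C^\beta$ path, $1\le\beta<\infty$. We consider expansions in an arbitrary dictionary of $L^2(\mathbb R^3)$, subject to polynomial depth search, for which both the squared $N$-term error and the tail of the squared coefficients are $O(N^{-s})$. We prove that the best exponent is

$$s=\frac{2\beta}{\beta+2},$$

and that it is attained without logarithmic loss. For $\beta\ge2$ the moving class has the same entropy exponent as the static one, for which $s=2$, so embedded hypercubes cannot detect the loss. We also determine the effect of a deeper search. If the $n$-th term is selected among the first $(n+1)^{Cn^\theta}$ elements, with $0\le\theta\le1/\beta$, the best exponent is multiplied by $1+2\theta$. The static rate is first recovered at $\theta=1/\beta$.

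## 1 Introduction

Optimality results for directional multiscale systems usually follow one pattern. Hypercubes embedded in a model class give a bound valid for all dictionaries under polynomial depth search [7], and a particular system is then shown to meet it. Up to logarithmic factors, curvelets and shearlets meet the bound $N^{-2}$ for the squared error on cartoon-like images [4, 11]. Likewise, 3d shearlets meet the bound $N^{-1}$ on solids with $C^2$ boundaries [12, 14].

Easley, Guo, Labate and Pahari [8] introduced an intermediate model, the class $\mathcal C^2(Z)$ of cartoon-like cylindrical functions, and showed that its hypercube bound is $N^{-2}$. One of their experiments goes outside this model by moving a star-shaped region along a spiral. Such a solid is specified by two curves, the contour and the path, and so carries hardly more information than a cylinder. Is there a dictionary in which it is also as sparse as a cylinder?

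We show that there is none under polynomial depth search, when sparsity is measured by the decay of both the error and the coefficients (Definition 2). At squared error $\delta$, a $C^2$ contour has about $\delta^{-1/2}$ parameters and a $C^\beta$ path has about $\delta^{-1/\beta}$. The entropy of the class is governed by the *sum* of these numbers. Our main result is that the length of an expansion is governed by their *product*, which gives the exponent $2\beta/(\beta+2)$. For $C^2$ paths this is $1$, as for a general solid, so rigidity gives no gain in the exponent. The loss occurs for arbitrarily small motions of shapes arbitrarily close to a disc. Rigidity becomes useful in much larger dictionaries, and we find the exact trade-off up to the point where the rate $N^{-2}$ returns.

Translation along $C^2$ paths was considered by Bubba, Heikkilä, Labate and Ratti [2]. They state that cylindrical shearlets give the rate $N^{-2}(\ln N)^3$, extending the same statement for static data in [8]. These statements cannot hold as written: we show in Sec. 4 that cylindrical shearlets do no better than $N^{-2/3}$ on a disc at rest. The hypercube bound of [8] is unaffected.

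The closest general result is due to Elbrächter and Petersen [9]. They separate dictionary rates from entropy rates for classes such as rank-one Sobolev functions. Their main theorems assume a lower Riesz bound, which excludes redundant systems. As in their work, we combine a moment estimate with a union bound over the dictionary. Their estimate concerns one random direction and controls the $\ell^1$ norm of the coefficients. We allow any redundancy and, for $\beta>2$, must control $\ell^q$ quasi-norms with $q<1$. The new ingredient is that *every fixed function is, with high probability, $\ell^q$-sparse in an orthonormal system placed along a random moving edge*. The lower bound holds almost surely, in the spirit of the results at the entropy rate in [10, 15].

Sec. 2 defines the model and the expansions. Sec. 3 contains the main theorems and their proofs, and Sec. 4 treats cylindrical shearlets. The entropy estimate is in Appendix A.

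## 2 Cylindrical data in motion

Points of $\mathbb R^3$ are written $(u,z)$, with $u=(x,y)$. For $Z>0$, let $STAR^2(Z)$ consist of the sets

$$B=\{u_0+r(\cos t,\sin t):\ 0\le r\le\rho(t),\ 0\le t<2\pi\}\subset[0,1]^2,$$

where $\rho$ is a periodic $C^2$ function with $|\rho''|\le Z$ and $\frac1{10}\le\rho\le1$. The radius is kept away from zero as in [6]. Following [8], $\mathcal C^2(Z)$ consists of the functions

$$f_0(u,z)=h_0(u)g_0(z)+h_1(u)\chi_B(u)g_1(z),\tag{1}$$

where $B\in STAR^2(Z)$, and $h_0,h_1\in C_0^2([0,1]^2)$ and $g_0,g_1\in C^2_0([-1,1])$ have $C^2$ norm at most $1$.

**Definition 1** For $1\le\beta<\infty$, the class $\mathcal M^\beta(Z)$ consists of the functions

$$f(u,z)=f_0(u-\gamma(z),z),\qquad f_0\in\mathcal C^2(Z),\quad \|\gamma\|_{C^\beta([-1,1];\mathbb R^2)}\le1,$$

extended by zero for $|z|>1$. For non-integer $\beta$, $C^\beta$ is the Hölder space.

A *dictionary* is any sequence $\Phi=(\phi_i)_{i\ge1}$ in $L^2(\mathbb R^3)$ with $\|\phi_i\|_2\le1$.

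**Definition 2** Let $s>0$ and $\theta\ge0$. An *$(s,\theta)$-expansion* of $f$ in $\Phi$ is an $L^2$-convergent series $f=\sum_{n\ge1}c_n\phi_{\sigma(n)}$ such that, for some $C$ and all $n,N\ge1$,

$$\ln(\sigma(n)+1)\le C\,n^\theta\ln(n+1),\tag{2}$$

$$\sum_{n\ge N}|c_n|^2\le C\,N^{-s},\tag{3}$$

$$\Big\|f-\sum_{n\le N}c_n\phi_{\sigma(n)}\Big\|_2^2\le C\,N^{-s}.\tag{4}$$

The coefficients and the selection $\sigma$ may depend on $f$ in any way. For $\theta=0$, condition (2) is polynomial depth search. Condition (3) expresses the coefficient sparsity used in [8, Appendix A]. With $p=2/(1+s)$, it follows from $|c_n|\le Cn^{-1/p}$, and it implies $(c_n)\in w\ell^p$. For an expansion in distinct elements of a frame, (4) follows from (3).

Throughout, we write

$$\kappa=\frac12+\frac1\beta,\qquad s(\beta,\theta)=\frac{1+2\theta}{\kappa}=\frac{2\beta(1+2\theta)}{\beta+2},\qquad p_\beta=\frac{2\kappa}{1+\kappa}=\frac{2\beta+4}{3\beta+2}.$$

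Positive constants $c,C$ may change from line to line and depend on the fixed parameters, but not on the scale.

## 3 Main results

### 3.1 Main theorems

**Theorem 1** *Let $1\le\beta<\infty$ and $0\le\theta\le1/\beta$. There is a dictionary in which every $f\in\mathcal M^\beta(Z)$ has an $(s(\beta,\theta),\theta)$-expansion, with a constant independent of $f$.*

The converse holds for a random function, constructed in Sec. 3.2, whose distribution does not depend on the dictionary.

**Theorem 2** *Let $1\le\beta<\infty$. There is a random element $f$ of $\mathcal M^\beta(Z)$ with the following property. For every dictionary, almost surely, $f$ has no $(s,\theta)$-expansion with $\theta\ge0$ and $s>s(\beta,\theta)$. If $\beta\ge2$, this remains true when (4) is removed from Definition 2.*

Under polynomial depth search, the optimal degree of sparsity is therefore $p_\beta$. It equals $6/5$ for $\beta=1$ and $1$ for $\beta=2$, and it exceeds the static value $2/3$ for every finite $\beta$. Since $s(\beta,1/\beta)=2$, the least $\theta$ that allows the static rate is $1/\beta$.

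Theorem 2 follows from an inequality in which neither the search depth nor the number of terms is restricted.

**Theorem 3** *Let $f$ be the random function of Theorem 2, let $\Phi$ be a dictionary, and let*

$$\max\Big\{\frac12,\ \frac1\beta,\ \frac{2\kappa}3\Big\}\le q\le1.\tag{5}$$

*Almost surely there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every finite or $L^2$-convergent sum $\tilde f=\sum_nc_n\phi_{\sigma(n)}$ with $\|f-\tilde f\|_2\le\epsilon$ satisfies*

$$\sum_n|c_n|^q\big(\ln(\sigma(n)+1)\big)^{2-q}\ \ge\ c\,\epsilon^{\,q-\kappa(2-q)}\big(\ln(1/\epsilon)\big)^{-6}.\tag{6}$$

*The constant $c$ is independent of $\Phi$.*

For the dictionaries studied in [9], no hypothesis on the coefficients is needed.

**Corollary 1** *Suppose that $\|\sum a_i\phi_i\|_2^2\ge c\sum|a_i|^2$ for all finite sums, and let $f$ be as in Theorem 2. Almost surely there are no $s>2\beta/(\beta+2)$ and $C$ such that, for every $N$, some combination of $N$ of the first $(N+1)^C$ elements of $\Phi$ approximates $f$ with squared error at most $CN^{-s}$.*

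For a general dictionary, our results concern sparse coefficients. We do not decide whether $N$-term approximants with large, cancelling coefficients can achieve a smaller error.

### 3.2 Arguments and constructions

We first construct the random function. Let $I_0=[\frac{15}{32},\frac{17}{32}]$, and let $\mathcal D_i$ be its partition into $2^i$ equal intervals. For an interval $I$ with centre $x_I$, put $t_I(x)=(x-x_I)/|I|$. Fix $W\in C_c^\infty(-1,1)$ with $W=1$ on $[-\frac12,\frac12]$.

For $I,T\in\bigcup_i\mathcal D_i$, let $\omega_I=(\omega^0_I,\omega^1_I)$ and $\tilde\omega_T=(\tilde\omega^0_T,\tilde\omega_T^1)$ be independent and uniform on $[-1,1]^2$. For a small $\eta>0$, define

$$a(x)=\eta\sum_{i\ge0}\frac{2^{-2i}}{(i+1)^2}\sum_{I\in\mathcal D_i}\big(\omega_I^0+\omega_I^1t_I(x)\big)W(t_I(x)),$$

$$b(z)=\eta\sum_{l\ge0}\frac{2^{-\beta l}}{(l+1)^2}\sum_{T\in\mathcal D_l}\big(\tilde\omega_T^0+\tilde\omega_T^1t_T(z)\big)W(t_T(z)).$$

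The supports at each level have bounded overlap. Hence $\|a\|_{C^2}+\|b\|_{C^\beta}\le C\eta$ for every outcome. Both functions vanish outside $[\frac7{16},\frac9{16}]$.

Let $B_0$ be the disc with centre $(\frac12,\frac12)$ and radius $\frac14$, and let $y=a_0(x)$ be its upper boundary. Replace this arc by $y=a_0(x)+a(x)$ to obtain a set $B$. By the implicit function theorem, $B$ is star-shaped with $\|\rho-\frac14\|_{C^2}\le C\eta$ when $\eta$ is small. We fix any $\eta$ small enough that $B\in STAR^2(Z)$, $B\subset[\frac18,\frac78]^2$ and $\|b\|_{C^\beta}\le1$.

In (1), take $h_0=0$, and take $h_1$ and $g_1$ equal to a constant $c_0>0$ on $[\frac18,\frac78]^2$ and $I_0$, respectively. With $\gamma=(0,b)$, this defines a random $f\in\mathcal M^\beta(Z)$. Setting $E(x,z)=a_0(x)+a(x)+b(z)$, we have

$$f(x,y,z)=c_0^2\,\chi_{\{y\le E(x,z)\}}\qquad\text{for }x,z\in I_0,\ \ |y-E(x,z)|\le\tfrac1{16}.$$

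Next we place test functions along this surface. For $j\ge2$, let

$$\delta=4^{-j},\qquad j'=\lceil2j/\beta\rceil\le2j,\qquad M=2^{j+j'}\ge2^{2\kappa j}.$$

With the Haar function $H=\chi_{[-1/2,0]}-\chi_{(0,1/2]}$, define, for $I\in\mathcal D_j$ and $T\in\mathcal D_{j'}$,

$$F_{I,T}(x,y,z)=(|I||T|\delta)^{-1/2}\chi_I(x)\chi_T(z)\,H\Big(\frac{y-E(x,z)}{\delta}\Big).$$

These $M$ functions are orthonormal, and

$$\langle f,F_{I,T}\rangle=c_1M^{-1/2}2^{-j},\qquad c_1=c_0^2/32.\tag{7}$$

For $\phi\in L^2(\mathbb R^3)$, put

$$S_j(\phi)=\sum_{I\in\mathcal D_j}\sum_{T\in\mathcal D_{j'}}|\langle\phi,F_{I,T}\rangle|^q.$$

A unit vector chosen after seeing $f$ can make $S_j$ as large as $M^{1-q/2}$. The first proposition shows that a unit vector chosen beforehand is very unlikely to make it large. The second provides the decomposition used for Theorem 1.

**Proposition 1** *Assume (5). For every deterministic $\phi$ with $\|\phi\|_2\le1$ and all integers $j\ge2$, $k\ge1$,*

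$$\big(\mathbb E\,S_j(\phi)^k\big)^{1/k}\le C\,j^5k^{2-q},$$

*where $C$ is independent of $\phi$, $j$ and $k$.*

**Proposition 2** *Given positive integers $k_m$, $m\ge0$, there are finite sets $\Psi_m\subset L^2(\mathbb R^3)$ with $\ln\#\Psi_m\le C(m+1)k_m$ such that every $f\in\mathcal M^\beta(Z)$ can be written as*

$$f=\sum_{m\ge0}\sum_{\nu=1}^{n_m}\psi_{m,\nu},\qquad\psi_{m,\nu}\in\Psi_m,$$

*where*

$$n_m\le C\Big(m+1+\frac{2^m+2^{2m/\beta}}{k_m}+\frac{2^{2\kappa m}}{k_m^2}\Big)\tag{8}$$

*and, for every $J\subset\{1,\dots,n_m\}$,*

$$\Big\|\sum_{\nu\in J}\psi_{m,\nu}\Big\|_2^2+\sum_{\nu\in J}\|\psi_{m,\nu}\|_2^2\le C\,4^{-m}.\tag{9}$$

*The constant $C$ depends only on $\beta$ and $Z$.*

We derive the theorems first and prove the propositions in Secs. 3.4 and 3.5.

*Proof of Theorem 3.* By Markov's inequality, $S_j(\phi_i)\le eCj^5k^{2-q}$ outside an event of probability at most $e^{-k}$. Take $k=\lceil2\ln(j(i+1))\rceil$. The exceptional probabilities are summable over $i$ and $j$, and $k\le C\ln j\,\ln(i+1)$. By the Borel–Cantelli lemma, almost surely there is $j_0$ such that

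$$S_j(\phi_i)\le Cj^6\big(\ln(i+1)\big)^{2-q}\qquad\text{for all }j\ge j_0,\ i\ge1.\tag{10}$$

Given a small $\epsilon$, let $j\ge j_0$ be the largest integer with $\epsilon\le c_12^{-j}/4$. Let $\Delta$ be the common value in (7). By Bessel's inequality, at most $M/4$ pairs satisfy $|\langle f-\tilde f,F_{I,T}\rangle|>\Delta/2$. Therefore

$$S_j(\tilde f)\ge\tfrac34M(\Delta/2)^q\ge c\,2^{j(\kappa(2-q)-q)}.$$

Since $q\le1$, we also have $S_j(\tilde f)\le\sum_n|c_n|^qS_j(\phi_{\sigma(n)})$. Together with (10), this proves (6). $\square$

*Proof of Theorem 2.* Almost surely, Theorem 3 holds for all rational $q$ satisfying (5). Fix such an outcome, and suppose that $f$ has an $(s,\theta)$-expansion with $s\kappa>1+2\theta$. Put

$$d(q)=\kappa(2-q)-q,\qquad e(q)=\tfrac12\big((1+2\theta)(2-q)-sq\big).$$

Then $e(q)<\frac s2d(q)$ for $0<q\le1$. Also $d(p_\beta)=0$, and $d(q)>0$ for $q<p_\beta$. By (2), (3) and Hölder's inequality,

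$$\sum_{2^r\le n<2^{r+1}}|c_n|^q\big(\ln(\sigma(n)+1)\big)^{2-q}\le C(r+1)^2\,2^{re(q)}.\tag{11}$$

**Case 1: $\beta\ge2$.** Here $\frac23<p_\beta\le1$, and every $q\in[\frac23,1]$ satisfies (5). Since $e(p_\beta)<0$, there is a rational $q\in[\frac23,p_\beta)$ with $e(q)<0$. By (11), the left side of (6) is finite for the full series $\tilde f=f$. The right side tends to infinity as $\epsilon\to0$, a contradiction. Condition (4) was not used.

**Case 2: $1\le\beta<2$.** Take $q=1$, which satisfies (5) and has $d(1)>0$. By (4), we may apply (6) to the $N$-th partial sum with $\epsilon=CN^{-s/2}$. Using (11), we obtain

$$c\,N^{sd(1)/2}(\ln N)^{-6}\le C(\ln N)^3N^{\max\{e(1),0\}}.$$

This fails for all large $N$. $\square$

*Proof of Corollary 1.* Suppose such approximants exist. Let $f_r$ be the one with $N=2^r$, and let $f_{-1}=0$. Write $f_r-f_{r-1}$ as a block of exactly $2^{r+1}$ terms, adding zero terms if necessary. By the lower Riesz bound, the squared coefficients in this block sum to at most $C2^{-rs}$.

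The concatenated series satisfies (2) with $\theta=0$ and (3), and it satisfies (4) at the end of each block. If $\beta\ge2$, then $s>1$, so the series converges absolutely to $f$ and Case 1 applies. If $\beta<2$, Case 2 applies with $N$ restricted to the ends of the blocks. $\square$

*Proof of Theorem 1.* Let $s=s(\beta,\theta)$ and $N_m=2^{2m/s}$, and apply Proposition 2 with $k_m=\lceil N_m^\theta\rceil$. Note that $2^{2\kappa m}=N_m^{1+2\theta}$.

The quantity $2\theta/s(\beta,\theta)$ increases with $\theta$ and equals $1/\beta$ at $\theta=1/\beta$. Thus $N_m^\theta\le2^{m/\beta}\le\min\{2^m,2^{2m/\beta}\}$, and so

$$\frac{\max\{2^m,2^{2m/\beta}\}}{k_m}\le\frac{2^m\,2^{2m/\beta}}{N_m^{2\theta}}=N_m.$$

By (8), $n_m\le C_1N_m$ for some $C_1\ge1$.

Let $\Phi$ list the normalized nonzero elements of $\Psi_0,\Psi_1,\dots$, in this order. Arrange the terms of $f$ by increasing $m$, adding zero terms so that level $m$ has exactly $\lceil C_1N_m\rceil$ terms. A term at level $m$ then has position $n\asymp N_m$, and

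$$\ln(\sigma(n)+1)\le C(m+1)k_m\le Cn^\theta\ln(n+1).$$

If position $N$ lies in level $m$, then (9) bounds the left sides of (3) and (4) by $C4^{-m}=CN_m^{-s}\le CN^{-s}$. $\square$

### 3.3 Analysis of a surface patch

We need to estimate the effect of randomly shifting and tilting one test function. The first lemma is a local form of the Plancherel identity for the ridgelet transform [3].

**Lemma 1** *Let $\psi\in L^2(\mathbb R^3)$ vanish unless $|x|,|z|\le\frac12$, and put*

$$X(r,\mu,\tau)=\int\psi(x,y,z)\,H(y-r-\mu x-\tau z)\,dx\,dy\,dz.$$

*Each of the following is at most $4\|\psi\|_2^2$, for all values of the remaining variables:*

$$|X|^2,\qquad\iint|X|^2dr\,d\mu,\qquad\iint|X|^2dr\,d\tau,\qquad\iiint|X|^2dr\,d\mu\,d\tau.$$

*Proof.* The first bound follows from the Cauchy–Schwarz inequality. For the others we may assume, by truncation and Fatou's lemma, that $\psi$ has compact support. The Fourier transform of $X$ in $r$ is

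$$\hat H(-\xi)\,\hat\psi(-\mu\xi,\xi,-\tau\xi).$$

Since $H$ has mean zero, $|\hat H(\xi)|\le\min\{1,2|\xi|\}$. Apply Plancherel's theorem in $r$ and substitute $\xi_1=-\mu\xi$, $\xi_3=-\tau\xi$. The triple integral becomes

$$\iiint\frac{|\hat H(\xi)|^2}{\xi^2}\,|\hat\psi(\xi_1,\xi,\xi_3)|^2\,d\xi_1\,d\xi\,d\xi_3\le4\|\psi\|_2^2.$$

In the same way, using $|\hat H(\xi)|^2\le2|\xi|$,

$$\iint|X|^2dr\,d\mu\le2\iint\sup_{\xi_3}|\hat\psi(\xi_1,\xi,\xi_3)|^2\,d\xi_1\,d\xi\le2\|\psi\|_2^2.$$

The last step uses Cauchy–Schwarz in $z$ and Plancherel's theorem in $(x,y)$. The remaining bound is symmetric. $\square$

Write $\|\phi\|_{I,T}$ for the norm of $\phi$ in $L^2(I\times\mathbb R\times T)$.

**Lemma 2** *Let $I\in\mathcal D_j$ and $T\in\mathcal D_{j'}$, with $I\subseteq I^*\in\mathcal D_i$ and $T\subseteq T^*\in\mathcal D_l$. Put*

$$U=2^{2(j-i)},\qquad V=2^{\beta(j'-l)},\qquad R=U^{1/2}V^{1/\beta}.$$

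*Let $\mathbb E^*$ denote the average over $\omega_{I^*}$ and $\tilde\omega_{T^*}$, with all other variables fixed. Then*

$$\mathbb E^*|\langle\phi,F_{I,T}\rangle|^2\le C\,j^6\,\frac{R}{UV\max\{U,V\}}\,\|\phi\|_{I,T}^2.\tag{12}$$

*The estimate remains valid if the average over $\omega_{I^*}$ is omitted when $I^*=I$, if the average over $\tilde\omega_{T^*}$ is omitted when $T^*=T$, or both.*

*Proof.* On $I$ we have $W(t_{I^*}(x))=1$ and $t_{I^*}(x)=t_{I^*}(x_I)+U^{-1/2}t_I(x)$. So the contribution of $\omega_{I^*}$ to $E/\delta$ is $r_1+\mu\,t_I(x)$, where

$$r_1=A\big(\omega^0_{I^*}+\omega^1_{I^*}t_{I^*}(x_I)\big),\qquad\mu=AU^{-1/2}\omega^1_{I^*},\qquad A=\frac{\eta U}{(i+1)^2}\ge\frac{cU}{j^2}.$$

Thus $\mu$ is uniform on an interval of length $2AU^{-1/2}$. Given $\mu$, the variable $r_1$ is uniform on an interval of length $2A$.

Similarly, $\tilde\omega_{T^*}$ contributes $r_2+\tau\,t_T(z)$. The corresponding lengths are $2A'V^{-1/\beta}$ and $2A'$, where

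$$A'=\frac{\eta\,2^{2j-\beta l}}{(l+1)^2}\ge\frac{cV}{j^2}.$$

Let $E_0$ be $E$ with these two contributions removed. The substitution

$$(x,y,z)\mapsto\big(t_I(x),\ (y-E_0(x,z))/\delta,\ t_T(z)\big)$$

has constant Jacobian. It gives $\langle\phi,F_{I,T}\rangle=X(r_1+r_2,\mu,\tau)$, with $X$ as in Lemma 1. The function $\psi$ has norm $\|\phi\|_{I,T}$ and does not depend on $\omega_{I^*}$ or $\tilde\omega_{T^*}$.

The density of $(r_1+r_2,\mu,\tau)$ is at most $R/(8AA'\max\{A,A'\})$. Hence (12) follows from the triple integral in Lemma 1.

If $U=1$ and $\omega_{I^*}$ is fixed, the density of $(r_1+r_2,\tau)$ is at most $V^{1/\beta}/(4A'^2)\le Cj^4R/V^2$, and we use the integral in $(r,\tau)$. The case $V=1$ is symmetric. If $U=V=1$, we use the pointwise bound. $\square$

### 3.4 Proof of Proposition 1

We estimate moments by exposing one factor at a time, as is done for subgraph counts in [13]. The point is that exposing $k$ test functions leaves only $O((jk)^2)$ groups of patches, and Lemma 2 applies to each group.

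First we observe that (5) implies

$$U^{1/2}V^{1/\beta}\le\big(UV\max\{U,V\}\big)^{q/2}\qquad\text{for }U,V\ge1.\tag{13}$$

If $U\ge V$, the quotient of the two sides is $U^{1/2-q}V^{1/\beta-q/2}\le V^{\kappa-3q/2}\le1$. If $V\ge U$, it is $V^{1/\beta-q}U^{1/2-q/2}\le U^{\kappa-3q/2}\le1$.

For a pair $P=(I,T)$, put $Y_P=|\langle\phi,F_{I,T}\rangle|^q$. Call a variable *fine* if it is some $\omega_{I'}$ of level greater than $j$, or some $\tilde\omega_{T'}$ of level greater than $j'$. Apart from the fine variables, $Y_P$ depends only on the variables attached to $I$, to $T$, to their ancestors, and to the neighbours of these intervals. There are at most $Cj$ of them.

Fix pairs $P_1,\dots,P_r$ with $0\le r<k$. Let $\mathcal A$ and $\mathcal A'$ index the non-fine variables $\omega$ and $\tilde\omega$ on which $Y_{P_1},\dots,Y_{P_r}$ depend. Both sets have at most $Cjk$ elements. Let $\mathcal F$ be the $\sigma$-algebra generated by these variables and all fine variables. We claim that

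$$\mathbb E\big[S_j(\phi)\mid\mathcal F\big]\le\Lambda:=Cj^5k^{2-q}.\tag{14}$$

For $I\in\mathcal D_j$, let $I^*$ be the largest interval in $\bigcup_{i\le j}\mathcal D_i$ that contains $I$ and is not in $\mathcal A$. If there is none, put $I^*=I$. Then $I^*$ is $I_0$, a child of a member of $\mathcal A$, or a member of $\mathcal A$. So it takes at most $3\#\mathcal A+1$ values. Define $T^*$ in the same way from $\mathcal A'$. The value of $(I^*,T^*)$ divides the pairs into at most $C(jk)^2$ groups.

Let $\mathcal G$ be one group, with $U,V,R$ as in Lemma 2. It has at most $R$ members. Put $m_{\mathcal G}=\sum_{(I,T)\in\mathcal G}\|\phi\|_{I,T}^2$.

Either $\omega_{I^*}$ is not among the variables generating $\mathcal F$, or $I^*=I$. The same alternative holds for $T^*$. By independence and Lemma 2, the bound (12) therefore holds with $\mathbb E[\,\cdot\mid\mathcal F]$ in place of $\mathbb E^*$. The inequalities of Hölder and Jensen, followed by (13), give

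$$\mathbb E\Big[\sum_{P\in\mathcal G}Y_P\,\Big|\,\mathcal F\Big]\le R^{1-q/2}\Big(\frac{Cj^6R\,m_{\mathcal G}}{UV\max\{U,V\}}\Big)^{q/2}\le Cj^3\,m_{\mathcal G}^{q/2}.$$

Since $\sum_{\mathcal G}m_{\mathcal G}\le1$, Hölder's inequality yields $\sum_{\mathcal G}m_{\mathcal G}^{q/2}\le C(jk)^{2-q}$. This proves (14).

The product $Y_{P_1}\cdots Y_{P_r}$ is $\mathcal F$-measurable, so

$$\mathbb E\big[Y_{P_1}\cdots Y_{P_r}S_j(\phi)\big]\le\Lambda\,\mathbb E\big[Y_{P_1}\cdots Y_{P_r}\big].$$

Summing over $P_1,\dots,P_r$ gives $\mathbb E\,S_j(\phi)^{r+1}\le\Lambda\,\mathbb E\,S_j(\phi)^r$ for $0\le r<k$. Hence $\mathbb E\,S_j(\phi)^k\le\Lambda^k$. $\square$

### 3.5 Proof of Proposition 2

We use local approximants of wedgelet and surflet type [5, 6], carried along an approximation of the path. They are then tabulated in rectangular blocks, a device familiar from matrix-vector multiplication with preprocessing [16].

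We say that an object is *described by $b$ bits* if it ranges over a set of at most $2^b$ elements that does not depend on $f$.

**Lemma 3** *Let $K\ge1$ be an integer and let $h=h_0+h_1\chi_B$, with $h_0,h_1,B$ as in (1). For $j\ge0$ there are functions $h^j$ supported in $[0,1]^2$, and partitions $\mathcal Q_j$ of $[-K,K+1]^2$ into at most $C2^j$ dyadic squares, such that, with $h^{-1}=0$:*

*(a) $\|h-h^j\|_2\le C2^{-j}$, and $h^j$ is described by $C(j+1)2^j$ bits;*

*(b) each $Q\in\mathcal Q_j$, together with the restrictions of $h^j$ and $h^{j-1}$ to its $K4^{-j}$-neighbourhood $Q^+$, is described by $C(j+1)$ bits.*

*Proof.* On each dyadic square of side $2^{-\lceil j/2\rceil}$ in $[0,1]^2$, replace $h_0$ and $h_1$ by their affine Taylor polynomials, with coefficients rounded to multiples of $4^{-j}$. This gives $h_0^j$ and $h_1^j$, with uniform error at most $C2^{-j}$.

Treat $\rho$ in the same way on $2^j$ equal arcs, and round the centre $u_0$ to $4^{-j}\mathbb Z^2$. The resulting set $B^j$ differs from $B$ only within distance $C4^{-j}$ of $\partial B$. Since $\partial B$ has bounded length, $h^j=h_0^j+h_1^j\chi_{B^j}$ satisfies (a).

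Call a dyadic square of side $2^{-j}$ an *edge square* if its distance from $\partial B$ is at most $C_22^{-j}$, where $C_2$ is a large constant. Start with the dyadic squares of side $2^{-\lceil j/2\rceil}$ in $[-K,K+1]^2$. Repeatedly subdivide any square that strictly contains an edge square. For each $i\le j$, at most $C2^i$ squares of side $2^{-i}$ are subdivided. The final partition $\mathcal Q_j$ thus has at most $C2^j$ members.

For $Q\in\mathcal Q_j$, the set $Q^+$ meets a bounded number of the squares defining $h_0^j,h_1^j,h_0^{j-1},h_1^{j-1}$. If $Q$ is not an edge square, its distance from $\partial B$ exceeds $C_22^{-j}$, so $\chi_{B^j}$ and $\chi_{B^{j-1}}$ are constant on $Q^+$.

If $Q$ is an edge square and $j$ is large, then $Q^+$ has diameter at most $C2^{-j}$ and distance at least $\frac1{20}$ from the centres of $B^j$ and $B^{j-1}$. It therefore meets a bounded number of the sectors defining these sets. For small $j$, the total number of sectors is bounded. In every case the restrictions are determined by a bounded number of indices and rounded coefficients, which proves (b). $\square$

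Each element of $\mathcal M^\beta(Z)$ is a sum of two functions of the form $G(u,z)g(z)$, where $G(u,z)=h(u-\gamma(z))$ and $h$ is as in Lemma 3. It suffices to decompose one of them.

On the dyadic subintervals of $[-1,1]$ of length $2^{-\lceil2j/\beta\rceil}$, let $\gamma^j$ be the Taylor polynomial of $\gamma$ of degree $\lceil\beta\rceil-1$, with coefficients rounded to multiples of $4^{-j}$. On those of length $2^{-\lceil3l/4\rceil}$, let $g^l$ be the affine Taylor polynomial of $g$, with coefficients rounded to multiples of $4^{-l}$. Then

$$\|\gamma-\gamma^j\|_\infty\le C4^{-j},\qquad\|g-g^l\|_\infty\le C2^{-3l/2}.$$

Choose $K$ with $\|\gamma^j-\gamma^{j-1}\|_\infty\le K4^{-j}$ for $j\ge1$, and put $G^j(u,z)=h^j(u-\gamma^j(z))$. Since $\|h(\cdot-v)-h\|_2^2\le C|v|$ for $v\in\mathbb R^2$, Lemma 3(a) gives

$$\sup_{|z|\le1}\|G(\cdot,z)-G^j(\cdot,z)\|_{L^2(\mathbb R^2)}\le C2^{-j}.\tag{15}$$

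Set $G^{-1}=g^{-1}=0$ and $f_{j,l}=(G^j-G^{j-1})(g^l-g^{l-1})$, extended by zero for $|z|>1$. Then

$$Gg=\sum_{j,l\ge0}f_{j,l},\qquad\|f_{j,l}\|_2\le C2^{-j-3l/2}.\tag{16}$$

Fix $j,l$ and let $m=j+l$. Let $\mathcal T$ be the finer of the two partitions of $[-1,1]$ used for $\gamma^j$ and $g^l$. It has at most $C(2^{2j/\beta}+2^{3l/4})$ members. The cells

$$\Omega(Q,T)=\{(u,z):\ z\in T,\ u-\gamma^j(z)\in Q\},\qquad Q\in\mathcal Q_j,\ T\in\mathcal T,$$

are disjoint up to null sets, and $f_{j,l}$ vanishes outside their union.

For $j\ge1$, we have $u-\gamma^{j-1}(z)\in Q^+$ on $\Omega(Q,T)$. Hence $f_{j,l}\chi_{\Omega(Q,T)}$ is determined by two records, each of $C(m+1)$ bits. The *record of $Q$* is the one in Lemma 3(b). The *record of $T$* consists of $T$ and the restrictions of $\gamma^j,\gamma^{j-1},g^l,g^{l-1}$ to $T$, with $\gamma^{j-1}$ omitted when $j=0$.

Divide $\mathcal Q_j$ and $\mathcal T$ into as few groups of at most $k_m$ members as possible. For a group of squares and a group of intervals, define a *piece* by restricting $f_{j,l}$ to the union of the corresponding cells. A piece covers up to $k_m^2$ cells but is determined by at most $2k_m$ records. Let $\Psi_m$ be the set of all pieces that can arise with $j+l=m$. Then $\ln\#\Psi_m\le C(m+1)k_m$.

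The number of pieces of $f_{j,l}$ is at most

$$C\Big(1+\frac{2^j}{k_m}\Big)\Big(1+\frac{2^{2j/\beta}+2^{3l/4}}{k_m}\Big).\tag{17}$$

Summing over $j+l=m$ gives (8). The pieces of one $f_{j,l}$ are orthogonal, and $\sum_{j+l=m}\|f_{j,l}\|_2\le C2^{-m}$ by (16). This gives (9). $\square$

**Remark 1** Suppose that $\gamma$ is a polynomial of bounded degree. Its coefficients can then be rounded once on all of $[-1,1]$, and the term $2^{2j/\beta}$ disappears from (17). Taking $k_m=1$ gives $n_m\le C2^m$, and hence $(2,0)$-expansions. In particular, a suitable dictionary does attain the bound $N^{-2}$ on $\mathcal C^2(Z)$.

## 4 Comparison with cylindrical shearlets

We now justify the statement about cylindrical shearlets made in the introduction. In the pyramid $|\xi_2|\le|\xi_1|$, the elements of the Parseval frame of [8] are given by

$$\hat\psi_{j,\ell,k}(\xi)=2^{-5j/2}\,w(4^{-j}\xi)\,v\Big(2^j\frac{\xi_2}{\xi_1}-\ell\Big)\,e^{2\pi i(4^{-j}(k_1-\ell k_2)\xi_1+2^{-j}k_2\xi_2+4^{-j}k_3\xi_3)}.\tag{18}$$

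Here $\operatorname{supp}v\subset[-1,1]$, and $w=1$ on $[-\frac14,\frac14]^3\setminus[-\frac18,\frac18]^3$. The squares of the windows $w(4^{-j}\cdot)$ and of the low-pass window sum to $1$. The other elements of scale $j\ge1$ carry the same factor $w(4^{-j}\xi)$ and vanish for $|\xi_2|<|\xi_1|/2$.

**Proposition 3** *Let $f(u,z)=\chi_{B_0}(u)g(z)$, with $0\ne g\in C_0^2([-1,1])$. Every linear combination $f_N$ of $N$ cylindrical shearlets, with arbitrary coefficients, satisfies $\|f-f_N\|_2^2\ge cN^{-2/3}$, where $c>0$ is independent of $N$ and $f_N$.*

*Proof.* We use an inequality of Nikolskii type (cf. [1]). If $P$ is a combination of $n$ exponentials, then

$$|P(t)|^2\le\frac nL\int_{t-L}^{t+L}|P|^2.\tag{19}$$

To see this, take an orthonormal basis of their span in $L^2[-\frac L2,\frac L2]$. The sum of its squared moduli is at most $n/L$ at some point $t_0$. Apply the Cauchy–Schwarz inequality at $t_0$ to $P(\cdot+t-t_0)$, which lies in the same span.

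Let $j$ be large, put $\lambda=4^j$, and define

$$R_j=\{\xi'=(\xi_1,\xi_2):\ \lambda/8<\xi_1<\lambda/4,\ |\xi_2|<\xi_1/2\},\qquad J=[-\lambda/4,\lambda/4].$$

On $R_j\times J$ we have $w(4^{-j}\xi)=1$, and only the elements (18) of scale $j$ can be nonzero. For $\xi'\in R_j$, the function $P=\hat f_N(\xi',\cdot)$ is therefore a combination of $n(\xi')$ exponentials on $J$. Here $n(\xi')$ counts the selected elements whose angular window is nonzero at $\xi'$. The mean of $n(\xi')$ over $R_j$ is at most $2N2^{-j}$.

Put $A=\hat\chi_{B_0}(\xi')$ and $D=\|A\hat g-P\|_{L^2(J)}$. By (19) with $L=\lambda/8$,

$$|A|\,\|\hat g\|_{L^2[-1,1]}\le D+\big(16\,n(\xi')/\lambda\big)^{1/2}\big(D+|A|\,\|g\|_2\big).$$

Since $\hat g$ is entire and not identically zero, $\|\hat g\|_{L^2[-1,1]}>0$. So there is $c_2>0$ such that $D\ge c|A|$ whenever $n(\xi')\le c_2\lambda$. The remaining points occupy at most a fraction $2N/(c_28^j)$ of $R_j$.

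We have $|\hat\chi_{B_0}(\xi')|=|J_1(\pi|\xi'|/2)|/(4|\xi'|)$. By the asymptotics of the Bessel function $J_1$, we get $|A|^2\le C\lambda^{-3}$ on $R_j$ and $\int_{R_j}|A|^2\ge c\lambda^{-1}$. Integrating $D^2$ over $R_j$ gives

$$\|f-f_N\|_2^2\ge\big(c-CN8^{-j}\big)\,4^{-j}.$$

Now choose the least $j$ with $8^j\ge C_3N$, for a large constant $C_3$. $\square$

A multiple of this $f$ lies in $\mathcal C^2(Z)$. Proposition 3 thus contradicts Theorems 2 and 3 of [8], and Theorems 3 and 4 of the cited version of [2]. The difficulty in [8] is in its Lemma 3. The operator used there contains $2^{4j}\partial_{\xi_3}^2$, and differentiating $\hat g$ produces no compensating factor $2^{-4j}$.

## A Entropy and embedded hypercubes

A class *contains a copy of $\ell^p$* if it contains the vertices of orthogonal hypercubes of side $\Delta$ and dimension at least $c\Delta^{-p}$, along some sequence $\Delta\to0$ [7]. The static class contains a copy of $\ell^{2/3}$ [8, Theorem 4]. For $\beta\ge2$, motion adds nothing that this method can detect, although the optimal degree of sparsity rises to $p_\beta>2/3$.

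**Theorem 4** *For $0<\epsilon<\frac12$, the number $\mathcal N(\epsilon)$ of $L^2$ balls of radius $\epsilon$ needed to cover $\mathcal M^\beta(Z)$ satisfies*

$$\ln\mathcal N(\epsilon)\le C\big(\epsilon^{-1}+\epsilon^{-2/\beta}\big)\ln(1/\epsilon).$$

*If $\beta\ge2$, then $\mathcal M^\beta(Z)$ contains no copy of $\ell^p$ with $p>2/3$.*

*Proof.* In the notation of Sec. 3.5, estimate (15) gives $\|Gg-G^jg^j\|_2\le C2^{-j}$. The functions $h^j,\gamma^j,g^j$ are described together by $C(j+1)(2^j+2^{2j/\beta})$ bits. This proves the covering estimate.

Suppose that $\beta\ge2$ and that the class contains a copy of $\ell^p$. Decreasing $p$ if necessary, we may assume $p<2$. Pass to subcubes of dimension $m\asymp\Delta^{-p}$. By the Gilbert–Varshamov bound, each has $e^{cm}$ vertices at mutual distance at least $c\Delta\sqrt m\asymp\Delta^{1-p/2}$. The covering estimate then gives

$$\Delta^{-p}\le C\,\Delta^{p/2-1}\ln(1/\Delta).$$

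Letting $\Delta\to0$, we obtain $p\le2/3$. $\square$
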